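# Well-Conditioned Residual Automata Are Hard to Learn by Probabilistic Automata when Prefixes Are Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

The CH-PRFA algorithm of Glaude and Pietquin learns a Probabilistic Residual Finite Automaton (PRFA) in polynomial time and returns an automaton with non-negative weights. Its guarantee requires every prefix of the basis to occur often in the sample, even prefixes whose probability is far below the target accuracy. We ask whether a learner really needs to see them. Under the randomized Exponential Time Hypothesis, it does. No polynomial-time algorithm that returns a probabilistic automaton, with any number of states, can avoid a sample size of order $1/\gamma$, up to a polynomial in the size of the target, where $\gamma$ is the probability of the rarest prefix. This holds for constant accuracy, for well-conditioned targets, and when a complete residual basis is given. The hard targets are easy to learn from moments if negative weights are allowed. The proof relates the size of a probabilistic automaton to the nuclear norm of a tensor.

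## 1. Introduction

In this paper, we study the cost of returning a Probabilistic Finite Automaton (PFA) when learning a distribution over words. Spectral methods (Hsu et al., 2012) are fast and have finite-sample guarantees, but their automata have signed weights and may assign negative values to words. Glaude & Pietquin (2016) avoid this for PRFA, the automata in which each state generates the conditional distribution that follows some prefix (Denis & Esposito, 2008). Their algorithm, CH-PRFA, always returns a PFA.

Its sample size depends on two properties of the target: a singular value $\sigma_d$, which measures how well suffixes tell the states apart, and the probability $\gamma$ of the rarest prefix of the basis. The second dependence looks like an artifact. Rare prefixes hardly affect the distribution, and without a time limit polynomially many samples suffice for every PFA (Abe & Warmuth, 1992). Glaude and Pietquin suggest that another factorization step might remove it.

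Known lower bounds do not decide the matter. Reductions from noisy parity (Kearns et al., 1994; Mossel & Roch, 2005) use badly conditioned automata. The hardness results for maximum likelihood (Abe & Warmuth, 1992), non-negative factorization (Vavasis, 2009) and minimization (Kiefer & Wachter, 2014) prescribe the size of the output, whereas a learner may use extra states. On the positive side, Mossel & Roch (2005) recover non-negative parameters for non-singular hidden Markov models. Liu & Moitra (2024) learn every low-rank distribution, but they use conditional queries and do not return a PFA.

We show that the dependence on $\gamma$ cannot be removed. We build well-conditioned PRFA whose typical words can be simulated from a Boolean formula alone, while a small PFA approximating them exists only if the formula is satisfiable. The main difficulty is that good conditioning forces suffixes to reveal the states, although the simulation must not depend on what the states mean. We resolve this by adding states that forge the suffixes of the others, at rates that cancel exactly the information those suffixes carry.

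The paper is organized as follows. Section 2 gives definitions. Section 3 attaches a language to a tensor and relates its automata to the nuclear norm. Section 4 shows that this norm is hard to approximate. Section 5 proves the lower bound and a complementary upper bound, and Section 6 discusses them.

## 2. Background

### 2.1. Automata and Bases

A PFA over $\Sigma$ has non-negative weights $\boldsymbol\alpha_0$, $\{A_o\}_{o\in\Sigma}$, $\boldsymbol\alpha_\infty$ with $\mathbf 1^\top\boldsymbol\alpha_0=1$ and $\boldsymbol\alpha_\infty+\sum_oA_o\mathbf 1=\mathbf 1$. It realizes $p(u)=\boldsymbol\alpha_0^\top A_u\boldsymbol\alpha_\infty$, where $A_u$ is the product of the matrices along $u$.

We write $p_q$ for the language generated from the state $q$, $\overline p(u)=p(u\Sigma^\star)$, and $p_u(v)=p(uv)/\overline p(u)$. A PFA is a *PRFA* if each $p_q$ equals some $p_u$.

A basis $(\mathcal P,\mathcal S)$ of prefixes and suffixes is *complete* if the block $(p(uv))_{u\in\mathcal P,v\in\mathcal S}$ has the rank of the whole Hankel matrix. It is *residual* if, on $\mathcal S$, the $p_u$ with $u\in\mathcal P$ generate the same cone as all the $p_u$. For a minimal PRFA with $d$ states, $\sigma_d$ is the $d$-th singular value of $(p_q(v))_{q,\,v\in\mathcal S}$. We set $\gamma=\min_{u\in\mathcal P}\overline p(u)$.

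Theorem 4 of (Glaude & Pietquin, 2016) states that CH-PRFA achieves $\sum_{|u|\le t}|\hat p(u)-p(u)|\le\epsilon$ with probability $1-\delta$ once each prefix of $\mathcal P$ has been seen often enough. In terms of the total number of words, this takes
$$\tilde O\!\left(\frac1\gamma\cdot\frac{t^4d^4|\Sigma|}{\epsilon^2\sigma_d^{10}}\right).\tag{1}$$

The *randomized Exponential Time Hypothesis* (rETH) implies that no bounded-error algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

### 2.2. Tensors

Tensors are elements of $(\mathbb R^m)^{\otimes4}$. The spectral norm $\|W\|$ is the maximum of $\langle W,u^1\otimes\dots\otimes u^4\rangle$ over unit vectors. Its dual, the *nuclear norm* $\|T\|_*$, is the least value of $\sum_j\prod_h\|u_j^h\|_2$ over all decompositions $T=\sum_ju_j^1\otimes\dots\otimes u_j^4$. The Frobenius norm satisfies $\|T\|_F\le\|T\|_*$.

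We split a word $\xi\in\{\pm1\}^{4m}$ into four parts $x^1,\dots,x^4$ of length $m$, and set
$$X(\xi)=x^1\otimes\dots\otimes x^4,\qquad T(\xi)=\langle T,X(\xi)\rangle .$$
Note that $\|X(\xi)\|_*=m^2$. For a shorter word $a$, $T(a)$ is defined by padding $a$ with zeros.

The hypercontractive inequality (O'Donnell, 2014, Chapter 9) says that a polynomial $g$ of degree $k$ in uniform signs satisfies $\|g\|_r\le(r-1)^{k/2}\|g\|_2$ for $r\ge2$. Let $[y]$ denote $y$ clipped to $[-1,1]$, and let $\rho=1/(2r^2)$. If $\|T\|_F\le1$ and $a$ is uniform of any length at most $4m$, then
$$\mathbb E\,\big|\rho T(a)-[\rho T(a)]\big|\le\mathbb E\,|\rho T(a)|^r\le2^{-r}.\tag{2}$$

## 3. Tensor Languages

This section defines a language $f_T$ for each tensor $T$. Fix $m\ge2$ and an integer $r\ge2\log_2m$. Let $C=\big(\frac1{8m}\mathbb Z\cap[-m,m]\big)^4$, and let $\mathcal I$ be the family of subsets of $\{1,\dots,4m\}$ with at most four elements. Set
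$$R=m^4+1,\quad D=R|C|,\quad M=|\mathcal I|,\quad \eta=\frac1{16MD},\quad\theta=\frac1{100\,m^4(4m+2)}.$$

We use the following state names:

- a start state $\iota$ and a final state $\phi$;
- in each layer $0\le i\le4m$, the $D$ *hidden* states $(i,j,c)$, with $1\le j\le R$ and $c\in C$;
- in each layer, the $2M$ *public* states $(i,I,b)$, with $I\in\mathcal I$ and $b=\pm1$.

Their number $d_0$ is polynomial in $m$. Since $D\ge2^{16}m^{12}$ and $M\le(4m)^4$, we have $100/\theta\le d_0$ and $1/\eta\le d_0^2$.

The alphabet consists of $\pm1,\triangleright,\triangleleft,\bot$ and, for each state $q$, a *tag* $\mathsf t_q$ and an *anchor* $\mathsf a_q$. For $a\in\{\pm1\}^i$, let $\chi_I(a)=\prod_{l\in I,\,l\le i}a_l$. Let $w_i=(1-\theta)^{i+1}2^{-i}$.

**Definition.** *The block distribution $b_T$ is given by the table below, where $0\le i\le4m$, $a\in\{\pm1\}^i$ and $\xi\in\{\pm1\}^{4m}$. Blocks of the last kind are called full. A word of $f_T$ is a concatenation of independent blocks, ending with the first block that is not full.*

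| Block | Probability |
|---|---|
| $\mathsf t_\iota$ | $\theta$ |
| $\triangleright a\,\mathsf t_q$, with $q$ hidden in layer $i$ | $\theta w_i\,\eta M$ |
| $\triangleright a\,\mathsf t_q$, with $q=(i,I,\chi_I(a))$ | $\theta w_i/(4M)$ |
| $\triangleright a\,\bot$ | $\theta w_i\left(\frac{11}{16}+\frac12[\rho T(a)]\right)$ |
| $\triangleright\xi\,\triangleleft$ | $(1-\theta)w_{4m}\left(1+\frac12[\rho T(\xi)]\right)$ |

The clipped terms have mean zero, because $T(a)$ either vanishes or changes sign with $x^1$. So the three middle rows have total mass $\theta(1-\theta)^{i+1}$ for each $i$, and the table sums to one. Given $T$, blocks can be sampled and evaluated in polynomial time. No decomposition of $T$ is needed for this.

We first show that a small nuclear norm gives a well-conditioned PRFA.

**Proposition 1.** *Let $\|T\|_*\le1/2$, $d\ge d_0$ and $0<\gamma\le1/(2d)$. There is a minimal PRFA with $d$ states and at most $3d$ letters whose language $p$ satisfies*
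$$\|p-f_T\|_1\le d\,(d\gamma+2^{-r}),\qquad p(\Sigma^{\le d})\ge0.99 .$$
*It has a complete residual basis with $|\mathcal P|=|\mathcal S|=d$, which depends only on $m$ and $d$. For this basis, $\sigma_d\ge d_0^{-4}$ and the rarest prefix has probability $\gamma$.*

*Proof.* **Decomposition.** Call $u$ a grid vector if $\|u\|_2\le1$ and its entries lie in $\frac1{8m}\mathbb Z$. Rounding a unit vector toward zero gives a grid vector at distance at most $1/8$. Hence, for every $W$, some product of four grid vectors has inner product at least $\|W\|/2\ge\langle W,T\rangle$ with $W$. By separation and Carathéodory's theorem,
$$T=\sum_{j=1}^R\lambda_j\,u_j^1\otimes\dots\otimes u_j^4$$
for grid vectors $u_j^h$ and a probability vector $\lambda$.

Define $U_{j,l}\in\mathbb R^4$ by $\sum_l\xi_lU_{j,l}=(\langle u_j^h,x^h\rangle)_{h\le4}$. Let $\pi_{i,j}$ be the law of $\sum_{l>i}\xi_lU_{j,l}$ for uniform $\xi$. It is supported in $C$.

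**Regular moves.** The automaton starts in $\iota$ and terminates exactly when it reaches $\phi$. Every state other than $\phi$ *stops* with probability $\theta$: it emits a letter specified below and goes to $\phi$. Otherwise it moves as follows.

- The state $\iota$ emits $\triangleright$ and draws a state of layer $0$ from a vector $\beta$. This vector gives weight $1/(2M)$ to each $(0,I,1)$ and weight $\frac12\lambda_j\pi_{0,j}(c)(1+[\rho c_1c_2c_3c_4])$ to $(0,j,c)$. The hidden weights sum to $1/2$ by symmetry.
- A hidden state $(i,j,c)$ with $i<4m$ emits $o=\pm1$ and goes to $(i+1,j,c')$, where $c'=c-oU_{j,i+1}$, with probability $\pi_{i+1,j}(c')/(2\pi_{i,j}(c))$. If $\pi_{i,j}(c)=0$, it emits $1$ and goes to $(i+1,j,c)$. Such states are not reachable from $\beta$.
- A public state $(i,I,b)$ with $i<4m$ emits a uniform sign $o$. It goes to $(i+1,I,bo)$ if $i+1\in I$, and to $(i+1,I,b)$ otherwise.
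- A state of layer $4m$ emits $\triangleleft$ and returns to $\iota$.

Thus the hidden states choose four inner products in advance, and then generate a uniform word having these inner products.

Let $\beta^\circ$ be the signed vector obtained from $\beta$ by removing the clipping. Applying (2) to each rank-one term gives $\|\beta-\beta^\circ\|_1\le2^{-r}/2$. For now we compute with $\beta^\circ$.

The transition probabilities of hidden states telescope. So the weight of reading $\triangleright a$ from $\iota$ and arriving in $q=(i,j,c)$ is $\frac12w_i\,g_q(a)$, where
$$g_q(a)=\lambda_j\pi_{i,j}(c)\Big(1+\rho\prod_{h=1}^4\big(c+\textstyle\sum_{l\le i}a_lU_{j,l}\big)_h\Big).$$
This is a polynomial of degree at most four in $a$. Write $g_q=\sum_{I\in\mathcal I}\hat g_q(I)\chi_I$, with $\hat g_q(I)=0$ unless $I\subseteq\{1,\dots,i\}$. Then
$$|\hat g_q(I)|\le\mathbb E|g_q|\le2,\qquad\sum_{q\text{ hidden in layer }i}g_q(a)=1+\rho T(a).\tag{3}$$
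The weight of arriving in the public state $(i,I,\chi_I(a))$ is $w_i/(2M)$.

**Stopping letters.** Given that it stops, each state emits a letter as follows.

- The state $\iota$ emits $\mathsf t_\iota$.
- A hidden state emits its own tag with probability $\eta$, and $\bot$ otherwise.
- A public state $(i,I,b)$ emits its own tag with probability $1/2$. For each hidden $q$ in layer $i$, it emits $\mathsf t_q$ with probability $\eta M(2-b\,\hat g_q(I))$. Otherwise it emits $\bot$.

By (3), the forged tags have non-negative probabilities, of total at most $4\eta MD=1/4$.

For hidden $q$, the block $\triangleright a\,\mathsf t_q$ therefore has weight
$$\frac{\theta w_i\eta}2\Big(g_q(a)+\sum_{I\in\mathcal I}\big(2-\chi_I(a)\hat g_q(I)\big)\Big)=\theta w_i\,\eta M .$$
The decomposition of $T$ has cancelled out. Public tags have the weight given in the table. By (3), the total weight of stopping after $\triangleright a$ is $\theta w_i(1+\rho T(a)/2)$, and tags take $\theta w_i(1/16+1/4)$ of it. The weight of a full block also follows from (3).

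So $\beta^\circ$ yields exactly the table without clipping. By (2), this is within $2^{-r}/2$ of $b_T$ in $\ell_1$. With $\beta$, the block distribution is thus within $2^{-r}$ of $b_T$.

**Anchors.** Add $d-d_0$ states, each of which emits its own tag and goes to $\phi$. For each $q\ne\iota$, let $\iota$ emit $\mathsf a_q$ and go to $q$ with probability $\gamma$, taking this probability from its regular move. Call the resulting language $p$.

We can couple $p$ and $f_T$ so that each block causes a disagreement with probability at most $d\gamma+2^{-r}$. The expected number of blocks is at most $1/\theta\le d/100$, which gives the bound on $\|p-f_T\|_1$. The expected length of a word of $p$ is also at most $1/\theta$, so $p(\Sigma^{\le d})\ge0.99$.

**Basis.** Take
$$\mathcal P=\{\varepsilon\}\cup\{\mathsf a_q:q\ne\iota\},\qquad\mathcal S=\{\varepsilon\}\cup\{\mathsf t_q:q\ne\phi\}.$$
We have $p_\varepsilon=p_\iota$ and $p_{\mathsf a_q}=p_q$, so the automaton is a PRFA. Every $p_u$ is a mixture of the $p_q$, so the basis is residual.

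In the matrix $(p_q(v))$, pair $\phi$ with $\varepsilon$ and every other state with its tag. The added states form an identity block. In the remaining block $O$, a public row has diagonal entry $\theta/2$ and off-diagonal sum at most $\theta/4$. Every other row has only a diagonal entry, which is at least $\theta\eta$. Hence $\|Ox\|_\infty\ge\theta\eta\|x\|_\infty$ for all $x$, and
$$\sigma_d\ge\theta\eta/\sqrt{d_0}\ge d_0^{-4}.$$
The Hankel block has rank $d$, so the basis is complete and the automaton is minimal. □

The converse holds for every PFA, even one that approximates $f_T$ poorly. We define the *overlap* of two languages as $\sum_u\min(f(u),f'(u))$. The last step of the proof is a form of the level-one inequality (O'Donnell, 2014, Chapter 5).

**Proposition 2.** *Let $\|T\|_F\le1$. If a PFA with $\hat d$ states has overlap at least $1/3$ with $f_T$, then $\|T\|_*=O\big(r^2\log^2(2\hat d)\big)$, with an absolute constant.*

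*Proof.* Let $k=m^4$ and $\mu(\xi)=2^{-4m}(1+\frac12[\rho T(\xi)])$. Let $\nu(\xi_1,\dots,\xi_j)$ be the probability that the PFA starts by emitting the corresponding $j$ full blocks.

A word of $f_T$ starts with $k$ full blocks with probability $(1-\theta)^{k(4m+2)}\ge0.99$. Given this, the blocks have law $\mu^{\otimes k}$. Therefore
$$\sum\sqrt{\nu\,\mu^{\otimes k}}\ \ge\ \sum\min(\nu,\mu^{\otimes k})\ \ge\ 1/4 .$$
By the chain rule, there is a history of fewer than $k$ full blocks after which the conditional weights $\nu'$ of the next full block satisfy $\sum\sqrt{\nu'\mu}\ge4^{-1/k}\ge1-2/k$. Since $\nu'$ has mass at most one, Cauchy–Schwarz gives
$$\|\nu'-\mu\|_1\le\|\sqrt{\nu'}-\sqrt\mu\|_2\,\|\sqrt{\nu'}+\sqrt\mu\|_2\le4/m^2.\tag{4}$$

Without clipping, $\sum_\xi\mu(\xi)X(\xi)$ would equal $\rho T/2$. Let $T'=\sum_\xi\nu'(\xi)X(\xi)$. By (2) and (4),
$$\|T'-\rho T/2\|_*\le m^2(2^{-r}+4/m^2)\le5 .$$

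It remains to bound $\|T'\|_*$. Sum over the three states visited between the parts $x^1,\dots,x^4$. This writes $\nu'$ as a combination of $J\le\hat d^{\,3}$ distributions, with weights $\omega_j\ge0$, under each of which the four parts are independent. If $a_j^h$ is the mean of $x^h$ under the $j$-th distribution, then
$$\|T'\|_*\le\sum_j\omega_j\prod_h\|a_j^h\|_2\le\frac14\sum_h\sum_j\omega_j\|a_j^h\|_2^4 .$$

Fix $h$, and let $e_j$ be a unit vector with $\langle e_j,a_j^h\rangle=\|a_j^h\|_2$. Set $Z(\xi)=\max_j\langle e_j,x^h\rangle^4\le m^2$. By Jensen's inequality and (4),
$$\sum_j\omega_j\|a_j^h\|_2^4\le\sum_\xi\nu'(\xi)Z(\xi)\le\tfrac32\,\mathbb EZ+4,$$
where the expectation is over uniform $\xi$. With $s=4+\log J$, hypercontractivity gives
$$\mathbb EZ\le(J\,s^{s/2})^{4/s}=O\big(\log^2(2\hat d)\big).$$
Dividing by $\rho/2$ concludes the proof. □

## 4. Hardness of the Nuclear Norm

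The two propositions leave a polylogarithmic gap, so we need hardness of approximation within a larger factor. Friedland & Lim (2018) show that the nuclear norm is NP-hard to compute accurately. Large gaps are known for the spectral norm (Harrow & Montanaro, 2013; Barak et al., 2012). These do not transfer directly, because the natural tensor of small nuclear norm depends on the unknown satisfying assignment.

We remove this dependence by making the witness locally simulatable, an idea that Broadbent & Grilo (2020) used for the consistency of density matrices. The birthday test below follows (Aaronson et al., 2009; Chen & Drucker, 2010), and its amplification follows (Harrow & Montanaro, 2013). We rely on five published results.

**(A)** (Dinur, 2007; Papadimitriou & Yannakakis, 1991.) A 3-CNF with $n$ clauses can be mapped in polynomial time to one with $n\operatorname{polylog}n$ clauses in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

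**(B)** (Ben-Or et al., 1988.) Seventeen parties can compute any Boolean function of their inputs without error, in such a way that the law of the joint view of any eight of them depends only on their inputs and the output. A view consists of a party's input, random tape and received messages. Two views are *consistent* if each records the messages that the other would send. Pairwise consistent views are the views of an execution (Ishai et al., 2007).

**(C)** (Paninski, 2008, with majority voting.) For fixed $\delta>0$, a polynomial-time test on $O(\sqrt V\log V)$ samples distinguishes the uniform distribution on $V$ points from every distribution at $\ell_1$ distance more than $\delta$, with error at most $1/V$.

**(D)** (Harrow & Montanaro, 2013.) Let $\mathcal H$ be a finite-dimensional complex Hilbert space. On $\mathcal H^{\otimes k}\otimes\mathcal H^{\otimes k}$, let $\Pi=\prod_i(I+\mathrm{swap}_i)/2$, where $\mathrm{swap}_i$ exchanges the two $i$-th factors. If unit vectors satisfy $\|\Pi(\Psi\otimes\Phi)\|^2\ge1-\kappa$, then $\Psi$ has inner product $1-O(\kappa)$ with some product of $k$ unit vectors, with an absolute constant.

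The operator $\Pi$ is *separable*, that is, a sum of tensor products of two positive semidefinite operators. Let $h(G)$ be the maximum of $\langle\Psi\otimes\Phi,G(\Psi\otimes\Phi)\rangle$ over unit vectors. For separable $G$, we have $h(G^{\otimes\ell})=h(G)^\ell$, where all first factors are grouped together and so are all second factors.

**(E)** (Banach, 1938.) The largest inner product, in modulus, of a symmetric tensor with a product of unit vectors is attained at a power $\psi^{\otimes k}$.

**Proposition 3.** *There is an algorithm that takes a 3-CNF with $n$ clauses, runs in time $2^{\sqrt n\operatorname{polylog}n}$, and either correctly declares it unsatisfiable or returns a rational tensor $T$ with $\|T\|_F\le1$. In the second case, $\|T\|_*\le1/2$ if the formula is satisfiable, and $\|T\|_*\ge n^{\Omega(\log n)}$ otherwise.*

*Proof.* We may assume that $n$ is large.

**Sites and labels.** Apply (A). Share each variable among 17 parties as 17 bits whose parity is its value. For each clause $e$, use the protocol of (B) that evaluates $e$ from the shares.

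A *site* is a pair $(e,i)$ of a clause and a party. There are $V=n\operatorname{polylog}n$ sites, and we may assume $V\ge n$. A *label* of $(e,i)$ is a view of party $i$ with output one. Each site has $O(1)$ labels. Let $\mathcal X$ be the set of labelled sites. Two labelled sites *conflict* in either of two cases:

- they belong to the same clause and different parties, and their views are inconsistent;
- they belong to the same party and different clauses, and disagree on the share of a common variable.

Sharing a satisfying assignment at random and running the protocols independently gives a random labelling $y$ without conflicts.

Conversely, consider any labelling and the clauses none of whose sites is in a conflict. These clauses agree on all common shares, so by (B) one assignment satisfies all of them. Each site can conflict with only $O(1)$ other sites. Hence, if the formula is unsatisfiable, every labelling has $\delta V$ disjoint conflicting pairs, for a constant $\delta>0$.

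**A test on samples.** Given $k=\lceil\sqrt V\log^2V\rceil$ elements of $\mathcal X$, accept if no two conflict and their sites pass the test (C) with distance $\delta/4$. We fix this test as a deterministic function of the samples. Independent uniform samples from a labelling without conflicts are accepted with probability at least $1-1/V$.

Suppose the formula is unsatisfiable. We claim that independent samples from any distribution on $\mathcal X$ are accepted with probability at most $1/2$. By (C), we may assume that the marginal on sites is within $\delta/4$ of uniform. Then at most $\delta V/2$ sites have mass below $1/(2V)$.

Give each site its most likely label. This leaves $\delta V/2$ disjoint conflicting pairs whose members have mass $\Omega(1/V)$. In a Poisson sample of mean size $k/2$, these pairs appear independently, each with probability $\Omega(k^2/V^2)$. Since $k^2/V\to\infty$, a conflict appears among $k$ samples with probability $1-o(1)$. This proves the claim.

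**A test on tensors.** Let $\mathcal H=\mathbb C^{\mathcal X}$. On $\mathcal H^{\otimes k}$, let $P$ project onto symmetric tensors and let $Q$ project onto the coordinates of accepted samples. Set
$$G=(\Pi+P\otimes I+Q\otimes I)/3 .$$
This operator is rational and separable, and $0\preceq G\preceq I$.

Suppose $\Psi\otimes\Phi$ has value at least $1-\kappa$. Then each of the three terms has value at least $1-3\kappa$. By (D), $P\Psi$ has inner product $1-O(\sqrt\kappa)$ with a product of unit vectors. By (E), there is a unit vector $\psi$ with $\|\Psi-\psi^{\otimes k}\|=O(\kappa^{1/4})$. Hence $\|Q\psi^{\otimes k}\|^2\ge1-O(\kappa^{1/4})$.

The left side is the acceptance probability of samples from the distribution $|\psi|^2$. So, for unsatisfiable formulas, $h(G)\le1-\kappa$ with an absolute constant $\kappa>0$.

Let $\ell=\lceil\log^2V\rceil$ and $m=|\mathcal X|^{k\ell}=2^{\sqrt n\operatorname{polylog}n}$. Define a real tensor $W$ by
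$$\langle W,u^1\otimes\dots\otimes u^4\rangle=\langle u^1\otimes u^2,\,G^{\otimes\ell}(u^3\otimes u^4)\rangle .$$
Always $\|W\|\le1$. For unsatisfiable formulas, Cauchy–Schwarz and (D) give $\|W\|\le(1-\kappa)^\ell$.

**The tensor.** Suppose the formula is satisfiable. Let $\psi_y$ be the indicator vector of the labelling $y$, divided by $\sqrt V$. Then
$$\langle W,(\psi_y^{\otimes k\ell})^{\otimes4}\rangle\ge(1-1/V)^\ell=1-o(1).$$

Call a tuple in $\mathcal X^{k\ell}$ *sparse* if, for each variable, at most two entries belong to clauses containing it. Let $\varphi_y$ be $\psi_y^{\otimes k\ell}$ with all non-sparse coordinates set to zero. A union bound over the variables gives
$$\|\psi_y^{\otimes k\ell}-\varphi_y\|^2=O\big(V(k\ell/V)^3\big)=o(1).$$
Therefore $T=\frac12\mathbb E_y\,\varphi_y^{\otimes4}$ satisfies $\|T\|_*\le1/2$ and $\langle W,T\rangle\ge1/4$.

We can compute $T$ without knowing the assignment. Its entry at four sparse tuples is $\frac12V^{-2k\ell}$ times the probability that $y$ contains all their labelled sites. Its other entries are zero.

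Four sparse tuples involve at most eight shares of each variable, and these shares are independent uniform bits. They also involve at most eight parties in each clause. Given all the shares, the views are independent across clauses. By (B), the law of the views involved in one clause depends only on the shares they contain. We compute this law by enumeration in constant time, completing the shares in any way that satisfies that one clause.

The algorithm performs this computation whether or not the formula is satisfiable, in time polynomial in $m$. If $\|T\|_F>1$ or $\langle W,T\rangle<1/4$, it declares the formula unsatisfiable. Otherwise it returns $T$. If it returns $T$ for an unsatisfiable formula, then
$$\|T\|_*\ge\langle W,T\rangle/\|W\|\ge(1-\kappa)^{-\ell}/4=n^{\Omega(\log n)}.\qquad\square$$

## 5. Learning PRFA without Frequent Prefixes

For $\alpha>0$, an *$\alpha$-instance* of size $d$ is a minimal PRFA with $d$ states and at most $3d$ letters, together with a complete residual basis such that $|\mathcal P|=|\mathcal S|=d$ and $\sigma_d\ge d^{-\alpha}$. A learner receives $d$, the alphabet, the basis and independent words. It *succeeds* if it returns a PFA, given by rational weights and with any number of states, such that
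$$\sum_{|u|\le d}|\hat p(u)-p(u)|\le1/2 .$$

**Theorem 4.** *Assume rETH, and fix $\alpha>0$ and $0<a<1$. Consider a learner that runs in time at most $d^{(\log d)^a}$ and draws at most $N=N(d)\ge1$ words. For infinitely many $d$, there is an $\alpha$-instance with*
$$\gamma\ge\frac1{d^3N}$$
*on which it succeeds with probability less than $2/3$. In particular, no algorithm that returns a PFA learns PRFA in time polynomial in $d$, $|\Sigma|$, $t$, $1/\sigma_d$, $1/\epsilon$, $1/\delta$ and the size of the basis.*

*Proof.* Suppose the learner succeeds with probability at least $2/3$ on all such instances for large $d$. We may assume that $N$ is at most its time bound. We use it to decide a formula with $n$ clauses.

Apply Proposition 3, and reject if it declares the formula unsatisfiable. Otherwise set $r=n$ and $d=d_0^{\lceil4/\alpha\rceil}$. Then $\log d\le\sqrt n\operatorname{polylog}n$, so the learner's time bound is $2^{o(n)}$.

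Run the learner for that long, with the basis of Proposition 1 and words drawn from $f_T$. Reject unless it returns a PFA $\hat p$. The overlap of $\hat p$ with $f_T$ equals
$$\mathbb E_{u\sim f_T}\min\big(1,\hat p(u)/f_T(u)\big).$$
A constant number of samples estimates it within $0.05$ with probability $0.99$. Accept if the estimate is at least $0.4$. The whole procedure takes time $2^{o(n)}$.

If the formula is satisfiable, Proposition 1 with $\gamma=1/(d^3N)$ gives an $\alpha$-instance $p$ such that
$$N\|p-f_T\|_1\le1/d+dN2^{-n}=o(1).$$
So the simulated sample is within $o(1)$ of a true sample in total variation, and the learner succeeds for $p$ with probability at least $2/3-o(1)$. In that case its overlap with $p$ is at least $0.99-1/2$, and its overlap with $f_T$ is at least $0.48$. Hence we accept with probability at least $0.6$.

If the formula is unsatisfiable, any returned PFA has at most $2^n$ states. An overlap of at least $1/3$ would give $\|T\|_*=O(n^4)$ by Proposition 2, contrary to Proposition 3. Hence we accept with probability at most $0.01$.

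This contradicts rETH. □

We now compare this with the upper bound (1). On $\alpha$-instances, CH-PRFA uses $\tilde O(d^{9+10\alpha}/\gamma)$ words. By Theorem 4, every efficient learner that returns a PFA needs about $d^{-3}/\gamma$ words, even when $1/\gamma$ is an arbitrarily large power of $d$. The exponent of $1/\gamma$ in (1) is therefore optimal.

The theorem allows every $\alpha>0$. The next result shows that it fails when $\sigma_d$ is bounded below by a constant.

**Proposition 5.** *Let $\epsilon\le1/2$. PRFA with $\sigma_d\ge\sigma$ can be learnt by a PFA, within $\epsilon$ on $\Sigma^{\le t}$ and for every value of $\gamma$, with time and sample size*
$$\big(2d|\Sigma|(t+1)/\sigma\big)^{O(\sigma^{-1}\log(1/\epsilon))}\operatorname{polylog}(2/\delta).$$

*Proof.* Each state satisfies $\|p_q\|_2\ge\sigma$. The set $H_q=\{v:p_q(v)\ge\sigma^2/2\}$ has at most $2/\sigma^2$ words. The other words contribute at most $\sigma^2/2$ to $\|p_q\|_2^2$, so $p_q(H_q)\ge\sigma/\sqrt2$.

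Cut a run into phases. A phase that starts in $q$ ends when the run terminates, or just after the first letter at which its output stops being a prefix of a word of $H_q$. By the Markov property, each phase is the last with probability at least $\sigma/\sqrt2$. So there are at most $K=\lceil\sqrt2\,\sigma^{-1}\ln(8/\epsilon)\rceil$ phases, except with probability $\epsilon/8$.

In a word of length at most $t$, a phase has at most $B=2d(t+1)(|\Sigma|+1)/\sigma^2$ possible outputs. Thus $B^K$ words carry all but $\epsilon/8$ of the mass of $\Sigma^{\le t}$.

The empirical distribution of $O((B^K+\log(1/\delta))/\epsilon^2)$ words, truncated at length $t+1$, is then within $\epsilon$ of $p$ on $\Sigma^{\le t}$ with probability $1-\delta$. Its prefix tree is a PFA. □

## 6. Discussion

The distributions in Theorem 4 are themselves easy to learn. Among words that start with a full block $\triangleright\xi\,\triangleleft$, the mean of $X(\xi)$ is $\rho T/2$, up to $O(2^{-r})$ in each entry. The table gives $\|b_T-b_{T'}\|_1\le\rho\|T-T'\|_F$, and hence $\|f_T-f_{T'}\|_1\le\rho\|T-T'\|_F/\theta$. So fourth moments give, in polynomial time, a tensor $\hat T$ such that $f_{\hat T}$ is within any constant distance of the target.

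The same estimate gives a signed automaton. Write $\hat T$ as an affine combination of the $m^4$ coordinate tensors and the zero tensor, and use $\beta^\circ$ in the construction of Proposition 1. The computation of the block weights does not use their signs. The difficulty therefore comes from requiring non-negative weights, and the rare prefixes supply the information needed to find them.

Theorem 4 does not exclude a bound in terms of the $d$-th singular value of the joint Hankel block. On our instances that value is at most $\gamma$, so such a bound would keep the dependence on rare prefixes in another form.

The result has three limits. It is conditional on rETH, the alphabet grows with $d$, and the time lower bound is quasi-polynomial while Proposition 5 is exponential in $1/\sigma$. Propositions 1 and 2 are unconditional, so stronger hardness results for the nuclear norm would narrow this gap.

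## 7. Conclusions

We showed that, under rETH, the dependence of CH-PRFA on its rarest prefix is necessary for every efficient algorithm that returns a PFA. Extra states do not help, nor does a condition $\sigma_d\ge d^{-\alpha}$. The dependence can be removed when $\sigma_d$ and the accuracy are constant. It remains open whether polynomial time is possible for constant $\sigma_d$ and inverse-polynomial accuracy, where Proposition 5 gives quasi-polynomial time.
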